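# DATA SPECTROSCOPY AT SMALL BANDWIDTH: KERNEL EIGENVECTORS AND OPTIMAL MATCHING

Claude

*Autonomous unpublished manuscript*

This paper asks what the data spectroscopic clustering (DaSpec) algorithm of Shi, Belkin and Yu computes when its bandwidth is too small. The Gaussian kernel matrix then approaches a multiple of the identity, and one expects every observation to form its own group. We show that, for generic data, the eigenvectors instead solve a parametric assignment problem. Each one concentrates on the one or two endpoints of an augmenting path, and these single points and pairs are the groups that DaSpec returns. Our main result carries this description to large samples from any bounded density on $\mathbb R^d$, $d\ge2$, and locates the transition. For bandwidths of larger order than $n^{-1/d}(\log n)^{-1/2}$, the number of groups is $o(n)$. For bandwidths of smaller order, it is $(\gamma_d+o(1))n$, where $\gamma_d\in(1/2,3/4)$ does not depend on the density. The same pairing occurs under the algorithm's default bandwidth for Gaussian mixtures of sufficiently high dimension.

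**1. Introduction.** Many clustering methods read groups from the eigenvectors of the kernel matrix $(K_n)_{uv}=n^{-1}e^{-\|x_u-x_v\|^2/(2\omega^2)}$ of data $x_1,\dots,x_n\in\mathbb R^d$. Most use a few top eigenvectors. The DaSpec algorithm of Shi, Belkin and Yu [12] searches the whole spectrum, and declares one group for each eigenvector that has no sign change up to a small threshold. Its output thus depends on eigenvectors that are not described by population approximations such as those of Koltchinskii and Giné [7] or Schiebinger, Wainwright and Yu [11].

In discussing the choice of $\omega$, the authors of [12] warn that too small a bandwidth may leave every observation in a separate group. This is plausible, since $nK_n\to I$ as $\omega\to0$. However, subtracting $I$ does not change the eigenvectors, so they are decided by a competition among the exponentially small off-diagonal entries. We ask what the outcome is, and how small $\omega$ must be for it to appear.

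The closest earlier idea comes from physics. Lifshitz [9] argued heuristically that the states of dilute identical impurities sit on one or two centers, selected by short closed loops in the expansion of a determinant; see also Lifshits, Gredeskul and Pastur [10]. The picture of single points and pairs is his. Amir, Oreg and Imry [2] studied related random matrices by renormalization and moment calculations.

For matrices of fixed size, Akian, Bapat and Gaubert [1] obtained the exponents of eigenvalues from a parametric assignment problem. Usevich and Barthelmé [13] computed limiting eigenvectors by probing with regularized inverses, a device we also use. Their application, like that of Barthelmé and Usevich [3], is the opposite limit $\omega\to\infty$. On the combinatorial side, Krishnan and Ray [8] proved that optimal partial matchings with independent lattice weights have a unique local limit.

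We first identify the limiting eigenvectors for a fixed sample. That argument needs a few of the $n!$ terms of a determinant to dominate, so it applies only to extremely small bandwidths when $n$ is large. Our main contribution is to prove the same description, for all but $o(n)$ eigenvectors, as soon as $\omega\ll n^{-1/d}(\log n)^{-1/2}$. This gives a distribution-free law of large numbers for the number of groups, and the range of bandwidths in that law is of the best possible order. The proof averages over the position of one observation at a time, in the spirit of Wegner [14] and of the smoothed analysis of augmenting paths by Brunsch et al. [4].

Section 2 sets up the notation and the assignment problem. Section 3 treats a fixed sample and the high-dimensional case. Section 4 gives the large-sample results, and Section 5 discusses their limits. The longer proofs are in Appendices A and B.

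## 2. Notation and preliminaries.

2.1. *The sign test.* Let $n\ge2$. A vector $\phi\in\mathbb R^n$ *passes* if, possibly after replacing $\phi$ by $-\phi$, all its entries exceed $-\|\phi\|_\infty/n$. This is the threshold recommended in [12]. DaSpec computes an orthonormal eigenbasis of $K_n$ and lets $\hat G$ be the number of passing vectors. It assigns $x_v$ to the passing vector with the largest $|\phi_v|$.

We rescale by setting
$$y_v=n^{1/d}x_v,\qquad c_{uv}=\|y_u-y_v\|^2,\qquad t=\frac1{2n^{2/d}\omega^2},\qquad A=nK_n-I .$$
Then $A_{uv}=e^{-tc_{uv}}$ for $u\ne v$, the diagonal of $A$ is zero, and $A$ has the same eigenvectors as $K_n$. We identify a point with its index and measure distances between the $y_v$. A superscript $(v)$ refers to the sample with $v$ removed, all parameters being unchanged.

2.2. *The resolvent.* Let $\mu_v$ be the spectral measure of $A$ at the coordinate vector $e_v$. For $\eta>0$, put
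$$\Gamma=(A-\mathrm i\eta)^{-1},\qquad X=-\mathrm i\eta\Gamma=(I+\mathrm iA/\eta)^{-1},$$
$$q_v(\eta)=\operatorname{Re}X_{vv}=\int\frac{\eta^2}{\lambda^2+\eta^2}\,d\mu_v(\lambda).$$
The matrix $X$ is symmetric and normal, $\|X\|\le1$, and $q_v$ is nondecreasing. The identity $XX^*=\operatorname{Re}X$ gives
$$\sum_{u\ne v}|X_{uv}|^2\le q_v(1-q_v),\qquad \eta\sum_u|\Gamma_{uv}|^2=\operatorname{Im}\Gamma_{vv}. \tag{2.1}$$
The Schur complement formula gives
$$X^{(v)}_{uw}=X_{uw}-X_{uv}X_{vw}/X_{vv}. \tag{2.2}$$

2.3. *An assignment problem.* Call the data *generic* if the numbers $c_{uv}$, $u<v$, are linearly independent over $\mathbb Q$. They are linearly independent as polynomials in the data, so data with a joint density are almost surely generic.

Suppose that each point either moves to the position of another point, at the cost of the squared distance, or stays and pays a penalty $\theta$. For a permutation $\sigma$, define
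$$C_\theta(\sigma)=\sum_{v:\,\sigma(v)\ne v}c_{v\sigma(v)}+\theta\,\#\{v:\sigma(v)=v\},\qquad F(\theta)=\min_\sigma C_\theta(\sigma).$$
The function $F$ is concave and piecewise linear. It can be computed in $O(n^3)$ operations (Gassner and Klinz [6]).

The *type* of $\sigma$ is the array $m$ in which $m_{uv}\in\{0,1,2\}$ counts the moves between the distinct points $u$ and $v$. We write $m\cdot c=\sum_{u<v}m_{uv}c_{uv}$. Permutations of the same type differ by reversing cycles, so they have the same sign and the same fixed points.

LEMMA 1 (Points enter alone or in pairs). *Let the data be generic.*

1. *Between breakpoints of $F$, all optimal permutations have one type, and hence move the same set $S_\theta$.*
2. *At a breakpoint, the only optimal types are those of the two adjacent intervals. The set $S_\theta$ gains one or two points and loses none. The breakpoint equals $a\cdot c$ for an integer array $a$ with $|a_{uv}|\le2$.*

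PROOF. Enlarge the problem to sets $M$ of arcs $(u,v)$, $u\neq v$, with distinct tails and distinct heads. These are matchings between a left and a right copy of the sample. Define their type $m$ as above, and give them the cost $m\cdot c+\theta(n-|M|)$.

Between breakpoints of the enlarged problem, all minimizers have the same size. They therefore have the same $m\cdot c$, and by genericity the same type. A minimizer is a disjoint union of directed cycles and paths. A path could be replaced by its odd-numbered edges, each taken in both directions, or by its even-numbered edges taken likewise. The two new costs average to the old one, so both replacements would be optimal. The first has a different type, which is impossible. Thus there are no paths, the two problems have the same value, and part 1 follows.

At a breakpoint $\theta$, let $M^-$ be a minimizer from the interval on the left, and let $M$ be any minimizer. No minimizer has fewer arcs than $M^-$. In the bipartite graph, $M\triangle M^-$ splits into alternating paths and cycles, each of which can be switched separately in $M^-$. The resulting cost changes are nonnegative and sum to zero, so they all vanish. Each switch therefore changes the size by $0$ or $1$.

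If the size is unchanged, genericity shows that the type is unchanged. Otherwise the change $a$ of type satisfies $a\cdot c=\theta$, which determines $a$. Hence
$$m(M)=m(M^-)+(|M|-|M^-|)\,a .$$
The array $a$ comes from an augmenting path, joining the left copy of some $u$ to the right copy of some $v$, neither of which is moved by $M^-$. It raises the degrees of $u$ and $v$ by one each, or by two if $u=v$, and leaves all other degrees unchanged. In a permutation every degree is $0$ or $2$. So if $M$ is a permutation, $|M|-|M^-|$ is $0$ or $|\{u,v\}|$. This proves part 2. □

The sets gained at the breakpoints partition the sample. We call them *blocks*, and write $\theta_B$, or $\theta_v$ for $v\in B$, for the breakpoint at which $B$ enters. Dilating the data does not change the blocks. Deleting or adding an arc in the enlarged problem shows that
$$\text{an optimal permutation uses no pair with }c_{uv}>\theta,\qquad \min(\theta_u,\theta_v)\le c_{uv}. \tag{2.3}$$
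In particular, two mutual nearest neighbors always form a block.

## 3. Eigenvectors of $K_n$ for a fixed sample.

3.1. *The limiting eigenbasis.* The *vectors of* a set $B$ are $e_v$ if $B=\{v\}$, and $(e_u\pm e_v)/\sqrt2$ if $B=\{u,v\}$. Let $\Delta$ be the minimum of $|a\cdot c|$ over nonzero integer arrays with $|a_{uv}|\le4n$.

THEOREM 1 (Small-bandwidth limit). *Fix $n$, and take any sequence of generic data sets and bandwidths with $t\Delta\to\infty$. Then the eigenvalues of $K_n$ are eventually simple, and its unit eigenvectors are, up to sign and $o(1)$, the vectors of the blocks. The eigenvalues of $A$ belonging to $B$ have modulus of order $e^{-t\theta_B}$. DaSpec eventually returns exactly the partition into blocks, so that $n/2\le\hat G\le n-1$.*

PROOF. By passing to subsequences, we may assume that the ordered list of optimal types is constant. Fix a block $B$ and $v\in B$. Put $z=\mathrm i\eta=\zeta e^{-t\theta_B}$, with $\zeta$ fixed on the positive imaginary axis. By Cramer's rule,
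$$X_{vv}=\frac{z\det(z-A^{(v)})}{\det(z-A)}.$$
A permutation $\sigma$ with $f$ fixed points contributes $\pm\zeta^fe^{-tC_{\theta_B}(\sigma)}$ to the denominator, with a sign that depends only on its type. The numerator is the same sum over the permutations that fix $v$.

By Lemma 1, there are two optimal types, and every other type costs at least $\Delta$ more. One optimal type fixes $B$. The other moves $B$ and has $|B|$ fewer fixed points. Hence there is a real $\kappa\ne0$ such that
$$X_{vv}\to\frac{\zeta^{|B|}}{\zeta^{|B|}-\kappa}$$
wherever the denominator is nonzero. If $|B|=2$, the bound $|X_{vv}|\le1$ forces $\kappa>0$. By convergence of Stieltjes transforms, $\mu_v$ dilated by $e^{t\theta_B}$ converges to the point mass at $\kappa$ if $|B|=1$, and to equal masses at $\pm\sqrt\kappa$ if $|B|=2$.

Distinct breakpoints differ by at least $\Delta$, so the scales of different blocks separate. Consider the spectral projection of $e^{t\theta_B}A$ onto a small neighborhood of one of these atoms. Its diagonal tends to $1/|B|$ on $B$ and to zero elsewhere. Its trace tends to one, so it eventually has rank one. For a pair, orthogonality of the two eigenvectors gives one of each sign pattern.

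Exactly one vector of each block passes, and the points of the block are assigned to it. The closest two points form a block, so $\hat G\le n-1$. □

3.2. *An example: four points on a line.* Take generic points close to $0,\ 1.1,\ 2.1,\ 3.3$, and compute in these units. The middle two enter at $\theta\approx1$. At $\theta\approx1.1^2+1.2^2-1=1.65$, it becomes optimal to exchange the first two points and the last two. The points that enter at that moment are the outer ones. So DaSpec returns $\{x_2,x_3\}$ and $\{x_1,x_4\}$, and the two most distant observations form a group. Thus a pair consists of the ends of an augmenting path, which need not be matched to each other.

3.3. *The default bandwidth in high dimension.* Rule (4.1) of [12] takes $\omega$ to be a quantile of the interpoint distances divided by the square root of the 95% quantile of $\chi^2_d$. In high dimension this leads to the regime of Theorem 1.

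COROLLARY 1 (Gaussian mixtures in high dimension). *Fix $n$, let $x_v\sim N(\nu_v,I_d)$ be independent with arbitrary means, and let $d\to\infty$. Suppose that $0<\omega=o_P(d^{1/4})$. With probability tending to one, DaSpec returns the partition into blocks. This applies to any positive bandwidth given by rule (4.1) of [12] when $\max_v\|\nu_v\|=O(\sqrt d)$.*

PROOF. For a nonzero integer array $a$, the polynomial $f=\sum_{u<v} a_{uv}\|x_u-x_v\|^2$ has variance at least $4d$. Carbery and Wright [5] show that a quadratic polynomial in Gaussian variables satisfies $P(|f|\le s\|f\|_{L^2})\le C\sqrt s$, with $C$ absolute. A union bound over the finitely many arrays gives $t\Delta\to\infty$ in probability, and Theorem 1 applies. Under the last assumption all distances are $O_P(\sqrt d)$, so the rule gives $\omega=O_P(1)$. □

## 4. DaSpec on large samples.

4.1. *Main results.* From now on $d\ge2$ is fixed, the data are i.i.d. from a bounded density $p$, and $\omega=\omega_n$ is deterministic. Put
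$$h_n=\omega_n\,n^{1/d}\sqrt{\log n}.$$
Call a set of one or two points *resolved* if each of its vectors is within Euclidean distance $n^{-2}$ of a unit eigenvector of $K_n$ with a simple eigenvalue.

THEOREM 2 (Eigenvectors of a large sample). *If $h_n\to0$, then all but $o_P(n)$ blocks are resolved. In the original units, the block containing $x_1$ has diameter $O_P(n^{-1/d})$.*

THEOREM 3 (Number of groups). *There is a constant $\gamma_d\in(1/2,3/4)$, depending only on $d$, with the following properties.*

1. *If $h_n\to0$, then all but $o_P(n)$ of the DaSpec groups are blocks, and $\hat G/n\to\gamma_d$ in probability.*
2. *If $h_n\to\infty$, then $\hat G/n\to0$ in probability.*

4.2. *The spectral scale of a point.* Assume that $h_n\to0$, and set
$$\delta=\sqrt{(\log n)/t}=\sqrt2\,h_n,\qquad \rho=e^{-t\delta}=n^{-1/\delta}.$$
Then $\delta\to0$, and $\rho$ is eventually smaller than any fixed power of $1/n$. Let $k(v)$ be the supremum of the integers $k$ with $q_v(\rho^k)\ge3/4$, and put $\ell_v=\delta k(v)$. Since $\|A\|\le n$, we have $k(v)\ge-1$ for large $n$.

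The number $\ell_v$ is a spectral counterpart of $\theta_v$. When it is finite, the counterpart of the block of $v$ is
$$B_v=\{u:\|y_u-y_v\|\le2R,\ |\ell_u-\ell_v|\le\varepsilon\}.$$

PROPOSITION 1 (Local structure). *Fix $\Theta,R\ge1$ and $0<\varepsilon\le1/2$. Outside an event of probability at most*
$$P(\ell_1>\Theta)+C/R+C_R\,\varepsilon^{1/4}+o(1),$$
*the set $B_1$ has at most two points, it is resolved, and $|\ell_u-\ell_1|\le2\sqrt\delta$ for $u\in B_1$. Here $C$ depends only on $\Theta,d,\|p\|_\infty$, and $C_R$ depends also on $R$.*

The proof is in Appendix A. To connect $\ell_v$ with the assignment problem, tile the $y$-space by cubes of side $L$. Let $\theta_v^L$ be the breakpoint of $v$ in the problem restricted to its cube, with $\theta_v^L=\infty$ if $v$ is alone.

We use the following standard fact, which follows from Lebesgue's differentiation theorem and the Poisson approximation of the binomial law.

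(P) For fixed $L$, the configuration in the cube of $y_1$, translated to a fixed cube, converges in total variation. The limit consists of a marked uniform point and an independent Poisson process of intensity $p(x)$, where $x$ is drawn from $p$. The configurations of $y_1$ and $y_2$ converge jointly to two independent copies.

PROPOSITION 2 (Scales are local). *We have $\lim_{\Theta\to\infty}\limsup_nP(\ell_1>\Theta)=0$. Moreover, for each $\varepsilon>0$,*
$$\lim_{L\to\infty}\liminf_nP\big(\theta_1^L<\infty,\ |\ell_1-\theta_1^L|\le\varepsilon\big)=1 .$$

The proof is in Appendix B. We also need a way to pass from one point to its neighbors. Consider any property of a point that is defined symmetrically in the labels, and let $N$ count the points within $2R$ of $y_1$. By exchangeability and the Cauchy–Schwarz inequality,
$$\begin{aligned}P(\text{some point within }2R\text{ of }y_1\text{ has the property})&\le E[N;\ 1\text{ has it}]\\&\le C_R\,P(1\text{ has it})^{1/2}.\end{aligned} \tag{4.1}$$

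4.3. *From scales to blocks.* The *iterated limit* will mean taking upper limits as $n$, $L$, $1/\varepsilon$ and $R$ tend to infinity through the integers, in that order. An event is *likely* if the probability of its complement vanishes in the iterated limit.

PROOF OF THEOREM 2. Let $\tilde B_v$ consist of $v$ and the points $u$ of its cube with $\|y_u-y_v\|\le2R$ and $|\theta_u^L-\theta_v^L|\le\varepsilon/2$.

The conclusion of Proposition 1 does not involve $\Theta$, so by Proposition 2 it is likely. By (P), Proposition 2 and (4.1), it is also likely that the ball of radius $2R$ about $y_1$ lies in one cube, and that $|\ell_u-\theta_u^L|\le\varepsilon/8$ for all its points. On these events $B_1=\tilde B_1$ for large $n$. Thus it is likely that $\tilde B_1$ is resolved.

The set $\tilde B_1$ does not depend on the bandwidth, so we may apply this conclusion to a second sequence. By Theorem 1, we can choose $\omega_n'\le\omega_n$ so small that, with probability tending to one, every unit eigenvector at bandwidth $\omega'_n$ is within $1/10$ of a vector of a block, up to sign. On that event, any set resolved at $\omega_n'$ is a block. Hence it is likely that
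$$\tilde B_1\text{ is the block containing the point }1. \tag{4.2}$$

It is therefore likely that this block is resolved at $\omega_n$. This last event does not involve $L$, $\varepsilon$ or $R$, so its probability tends to one. Exchangeability gives the first assertion, and (4.2) gives the second. □

PROOF OF THEOREM 3, PART 1. Each resolved block supplies exactly one passing eigenvector. By orthogonality, the eigenvectors not belonging to the block have entries of modulus at most $2n^{-2}$ on it. So its points are assigned to its own passing vector. Only $o_P(n)$ points and eigenvectors remain. Hence all but $o_P(n)$ groups are blocks, and $\hat G=b_n+o_P(n)$, where $b_n$ is the number of blocks.

By (4.2), $E\big|b_n/n-n^{-1}\sum_v|\tilde B_v|^{-1}\big|$ vanishes in the iterated limit. By (P), applied to the first two moments,
$$\frac1n\sum_v\frac1{|\tilde B_v|}\to\int g(p(x))\,p(x)\,dx\qquad\text{in }L^2,$$
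where $g=g_{R,\varepsilon,L}$ takes values in $[0,1]$ and does not depend on $p$.

First let $p$ be uniform, of height $s$, on a cube. Then $E|b_n/n-g(s)|$ vanishes in the iterated limit. So $Eb_n/n$ is a Cauchy sequence, and $g(s)$ approaches its limit $\gamma_d$. Blocks are invariant under dilation, so $\gamma_d$ does not depend on $s$. For general $p$, the reverse Fatou lemma now shows that $\int|g(p)-\gamma_d|\,p$ vanishes in the iterated limit. Hence $b_n/n\to\gamma_d$ in $L^1$.

We bound $\gamma_d$ using uniform data. Let $V$ be the volume of a unit ball, and let $V'<2V$ be the volume of the union of two unit balls whose centers are at distance one. The expected fraction of points in mutual nearest neighbor pairs tends to $\int e^{-V'\|y\|^d}dy=V/V'$. These pairs are blocks, so
$$\gamma_d\le1-V/(2V')<3/4 .$$

For the lower bound, consider three points at mutual distances less than $1$, with no other point within distance $2$ of them. By (2.3), their assignment problem separates from the rest for $\theta<4$. All three have entered when $\theta>3$. By genericity, their breakpoints differ from those of the other points. They therefore form a union of blocks, one of which is a single point. The expected number of such triples is at least a positive constant times $n$, so $\gamma_d>1/2$. □

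Part 2 is proved in Appendix B.

**5. Conclusions and discussion.** An undersmoothed kernel matrix has a rigid eigenbasis, which records the order in which points enter an optimal assignment. DaSpec then reports a fixed fraction of $n$ as the number of groups, and that fraction carries no information about the density. In the plane, the bounds above give $0.5<\gamma_2<0.69$. The scale $n^{-1/d}(\log n)^{-1/2}$ gives a precise meaning to a bandwidth so small that the sample breaks into groups of bounded size.

These results concern exact eigenvectors. In finite precision a sufficiently small bandwidth rounds $nK_n$ to the identity, and a program may then return $n$ groups. We have not determined the value of $\gamma_d$ or the limit of $\hat G/n$ when $h_n$ tends to a positive constant. The large-sample proof also excludes $d=1$, because the volume estimates in Lemma 2 below need $d\ge2$.

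## APPENDIX A

Here we prove Proposition 1. Throughout, $n$ is large. A *level* is an integer $k$ with $-1\le k\le(\Theta+1)/\delta$, and at level $k$ we take $\eta=\rho^k$. Put $r=\sqrt{2\Theta+4}$.

Fix a point $v$ and a level. For $j,l\ne v$, let $H_{jl}=A_{vj}A_{vl}\Gamma^{(v)}_{jl}$. Schur complements give, for $u\ne v$,
$$\Gamma_{vv}=-\frac1D,\qquad A_{uv}^2\Gamma_{uu}=H_{uu}-\frac{(\sum_lH_{ul})^2}{D},\qquad D=\mathrm i\eta+\sum_{j,l}H_{jl}. \tag{A.1}$$
Thus $D$ is the sum of the *terms* $T_0=\mathrm i\eta$, $T_{jj}=H_{jj}$ and $T_{jl}=2H_{jl}$ for $j<l$, and $X_{vv}=T_0/D$.

Call a term *visible* if its modulus is at least $e^{-t}\eta$. Say that $v$ is *$s$-tied* if the moduli of two visible terms have a ratio in $[e^{-ts},e^{ts}]$. The word *tied* alone means $100\delta$-tied. We show that a typical point is tied at a bounded number of levels, and that $X$ couples points only along chains of tied points.

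LEMMA 2 (Ties are rare). *Let $u\ne v$ and $R'\ge1$. There is a function $\Xi_u$ of the points other than $v$, with $E\,\Xi_u\le C_{R'}$, such that at every level and for every $s>0$,*
$$P\big(v\text{ is }s\text{-tied},\ \|y_v-y_u\|\le R'\ \big|\ y_j,\ j\ne v\big)\le s\,\Xi_u/n .$$
*Consequently $P(v\text{ is }s\text{-tied})\le Cs$, and the expected number of levels at which $v$ is tied is at most $C$. The same bounds hold in the sample with one point removed.*

PROOF. The density of $y_v$ is at most $\|p\|_\infty/n$. Since $|\Gamma^{(v)}_{jl}|\le1/\eta$, a visible $T_{jl}$ has $c_{vj}+c_{vl}\le r^2$. As a function of $y_v$,
$$-t^{-1}\log|T_{jl}|=2\|y_v-(y_j+y_l)/2\|^2+\text{constant}. \tag{A.2}$$
If $T_{jl}$ is visible and (A.2) lies in a given interval of length $2s$, then $y_v$ lies in a spherical shell of radius at most $r$. Since $d\ge2$, the shell has volume at most $Cs$. This covers ties with $T_0$.

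A tie between $T_{jl}$ and $T_{j'l'}$ confines $y_v$ to a slab inside a ball of radius $r$. Its volume is at most $Cs/\|b\|$, where $b=y_j+y_l-y_{j'}-y_{l'}$. We may therefore take
$$\Xi_u=C\Big(\sum_{j\le l}1+\sum_{(j,l)\ne(j',l')}\|b\|^{-1}\Big),$$
where $j\le l$, $j'\le l'$, and all indices range over the points other than $v$ within $R'+r$ of $y_u$.

Each $b$ is a nontrivial integer combination whose coefficients sum to zero, so it involves a point other than $u$. Integrating over that point first gives a factor $C_{R'}/n$, because $1/\|y\|$ is locally integrable for $d\ge2$. Each further distinct index other than $u$ gives another such factor. Hence $E\,\Xi_u\le C_{R'}$.

Finally, an $s$-tied point is within $r$ of some $u$, so we may take $R'=r$ and sum over $u$. There are at most $C/\delta$ levels. □

At a given level, join two tied points if their distance is at most $r$. A *tied component* is a connected component of this graph.

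LEMMA 3 (Untied points separate). *The following hold at every level.*

1. *If $v$ is not tied, then $X_{vv}$ is within $\rho^{99}$ of $0$ or $1$, and $|X_{uv}|\le\rho^{49}$ for all $u\ne v$. This also holds in the sample with one point removed.*
2. *If $\mathcal C$ is a tied component, $a\in\mathcal C$ and $w\notin\mathcal C$, then $|X_{aw}|\le\rho^{24}$.*

PROOF. Let $v$ be untied, and let $T$ be the largest modulus of a term. Every other term has modulus at most $\rho^{100}T$. Together they contribute at most $\tau T$, where $\tau=n^2\rho^{100}$. Part 1 follows from $X_{vv}=T_0/D$ and (2.1).

We claim that, for all $u\ne v$,
$$A_{uv}^2\operatorname{Im}\Gamma_{uu}\operatorname{Im}\Gamma_{vv}=O(\tau). \tag{A.3}$$
Suppose that the largest term is $T_0$ or some $T_{jj}$. Then (A.1) gives $A_{uv}^2\Gamma_{uu}=O(\tau T)$; when $j=u$, this is because the two leading contributions cancel. As $\Gamma_{vv}=O(1/T)$, the claim follows.

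Otherwise the largest term is $T_{jl}$ with $j<l$, and (A.1) gives $A_{uv}^2\Gamma_{uu}=O(T)$. The matrix $\operatorname{Im}H$ is positive semi-definite, so
$$\operatorname{Im}D\le\eta+n\sum_j|H_{jj}|=O(\tau T).$$
Hence $\operatorname{Im}\Gamma_{vv}=\operatorname{Im}D/|D|^2=O(\tau/T)$, and (A.3) follows again.

For part 2, put $\psi=\Gamma e_a$. For $v\notin\mathcal C$ we have $(A\psi)_v=\mathrm i\eta\psi_v$. Multiply by $\eta\bar\psi_v$, sum over $v\notin\mathcal C$, and take imaginary parts. The pairs with both ends outside $\mathcal C$ contribute a real number. With (2.1), we obtain
$$\sum_{v\notin\mathcal C}|X_{av}|^2=\eta\operatorname{Im}\sum_{u\in\mathcal C,\,v\notin\mathcal C}A_{uv}\bar\psi_v\psi_u\le\sum_{u\in\mathcal C,\,v\notin\mathcal C}A_{uv}\sqrt{\operatorname{Im}\Gamma_{uu}\operatorname{Im}\Gamma_{vv}} .$$
If $v$ is untied, the summand is at most $\rho^{49}$ by (A.3). If $v$ is tied, then $c_{uv}>r^2$, and the summand is at most $e^{-tr^2}/\eta\le e^{-t}\le\rho^{49}$. The sum is at most $n^2\rho^{49}\le\rho^{48}$. □

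The integral formula for $q_v$ gives $1-q_v(\eta)\ge\rho^2(1-q_v(\rho\eta))$. So, whenever $k(v)$ is finite,
$$q_v(\rho^{k(v)})\ge3/4,\qquad 1-q_v(\rho^{k(v)})\ge\rho^2/4 . \tag{A.4}$$
By Lemma 3, $v$ is tied at $k(v)$ whenever $k(v)$ is a level.

PROOF OF PROPOSITION 1.

*Step 1: exceptional points.* Call $v$ *exceptional* if one of the following holds.

- (E1) It is $10\delta^2$-tied at some level.
- (E2) It is tied at $\delta^{-1/2}$ or more levels.
- (E3) At some level there are a visible term $T_{jl}$, a nonzero eigenvalue $\lambda'$ of $A^{(v)}$ and $b\in\{1,2\}$ such that $\big|\log|T_{jl}/\eta|-b\log|\lambda'/\eta|\big|\le n^{-5}$.
- (E4) There are a point $u\ne v$ within $4R$ of $v$ and levels $k,k'$ with $|k-k'|\le2\varepsilon/\delta$, such that $v$ is tied at $k$, and $u$ is tied at $k'$ in the sample without $v$.

By Lemma 2, (E1) and (E2) have probabilities at most $C\delta$ and $C\sqrt\delta$.

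For (E3), condition on the other points. By (A.2), each of the at most $Cn^3/\delta$ choices confines $y_v$ to a shell of volume at most $Cn^{-5}/t$. Since $t\delta\ge1$, the probability is $o(1)$.

For (E4), condition in the same way and use Lemma 2 with $R'=4R$. The conditioning determines the admissible pairs $(u,k')$, and their expected number is at most $Cn$. Each allows at most $5\varepsilon/\delta$ values of $k$. The pairs with $\Xi_u\le\varepsilon^{-1/2}$ therefore contribute at most
$$Cn\cdot\frac{5\varepsilon}\delta\cdot\frac{100\,\delta\,\varepsilon^{-1/2}}n\le C\sqrt\varepsilon .$$
By Markov's inequality and the independence of $y_v$ from $\Xi_u$, the probability that some $u$ within $4R$ of $v$ has $\Xi_u>\varepsilon^{-1/2}$ is at most $C_R\sqrt\varepsilon$.

Call $v$ *clean* if $\ell_v\le\Theta$ and no point within $2R$ of it, including itself, is exceptional. By (4.1),
$$P(1\text{ is not clean})\le P(\ell_1>\Theta)+C_R\,\varepsilon^{1/4}+o(1). \tag{A.5}$$

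*Step 2: a clean point has $|B_v|\le2$.* Let $a\in B_v$ minimize $k(\cdot)$, and work at the level $k_v^*=k(a)$. Every $w\in B_v$ has $q_w\ge3/4$ at this level. So $|X_{ww}|\ge3/4$, and (2.1) gives $|X_{uw}|\le\sqrt3/4$ for $u\ne w$.

Let $u,w\in B_v$ be distinct. The point $w$ is tied at $k(w)$ and does not satisfy (E4). Hence $u$ is untied at level $k_v^*$ in the sample without $w$. By (2.2), $|X^{(w)}_{uu}|\ge3/4-1/4$, so the alternative near $0$ in Lemma 3 is excluded. Thus
$$X_{uu}-X_{uw}^2/X_{ww}=1+O(\rho^{99}). \tag{A.6}$$
Taking $u=a$ and using (A.4), we obtain
$$|X_{aw}|\ge\rho/3\qquad\text{for }w\in B_v\setminus\{a\}. \tag{A.7}$$

Suppose that $a,w,w'$ are three distinct points of $B_v$. Lemma 3 gives $|X^{(w)}_{aw'}|\le\rho^{49}$, so by (2.2),
$$|X_{aw'}|\le|X_{aw}|/\sqrt3+\rho^{49}.$$
The same holds with $w$ and $w'$ exchanged. Both entries are then $O(\rho^{49})$, contrary to (A.7).

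*Step 3: few clean points lie in large tied components.* A clean point $v$ is tied at level $k_v^*$, by Lemma 3 together with (A.4) or (A.7). Let $\mathcal C_v$ be its tied component at that level. Say that $v$ *escapes* if $\mathcal C_v$ leaves the ball of radius $R$ about $y_v$.

If $v$ escapes, that ball contains at least $R/r$ points $w$ of $\mathcal C_v$. Let $v$ charge each of the pairs $(w,k_v^*)$. If two clean points $v,v'$ charge the same pair $(w,k)$, they are within $2R$ of each other, and both $\ell_v$ and $\ell_{v'}$ lie in $[k\delta,k\delta+\varepsilon]$. So $v'\in B_v$, and by Step 2 no pair is charged more than twice.

By Lemma 2, the expected number of pairs $(w,k)$ with $w$ tied at $k$ is at most $Cn$. Therefore
$$P(1\text{ is clean and escapes})\le C/R. \tag{A.8}$$
In view of (A.5) and (A.8), it remains to prove the conclusions for a clean point $v$ that does not escape. Write $B=B_v$ and work at level $k=k^*_v$.

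*Step 4: $B$ is almost decoupled.* By Lemma 3 and (A.7), $B\subset\mathcal C_v$. Suppose that $u\in B$, $w\ne u$ and $|X_{uw}|>\rho^{24}$. Then $w\in\mathcal C_v$, so $w$ is within $R$ of $v$ and is not exceptional.

By (2.1), $\min(q_w,1-q_w)>\rho^{48}$ at level $k$. By monotonicity of $q_w$, the definition of $k(w)$ and (A.4), this inequality holds at every level between $k$ and $k(w)$. So $w$ is tied at all these levels. Now $k\le\Theta/\delta$, the levels extend to $(\Theta+1)/\delta$, and $w$ does not satisfy (E2). Hence
$$|k(w)-k|\le\delta^{-1/2}.$$

If $B$ is a pair, (A.7) shows that this bound applies to both its points. If $B=\{v\}$, then $k(v)=k$. In either case, $\ell$ differs from $\ell_v$ by at most $2\sqrt\delta$ on $B$, as the proposition asserts. Also $|\ell_w-\ell_v|\le2\sqrt\delta\le\varepsilon$, so $w\in B$. We have shown that
$$|X_{uw}|\le\rho^{24}\qquad\text{for }u\in B,\ w\notin B. \tag{A.9}$$

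*Step 5: approximate eigenvectors.* Put $\alpha=X_{vv}$. If $B=\{v\}$, put $\beta=0$. If $B=\{u,v\}$, put $\beta=X_{uv}$; applying (A.6) in both orders then gives
$$X_{uu}=\alpha+O(\rho^{99}),\qquad \alpha^2-\beta^2=\alpha+O(\rho^{99}). \tag{A.10}$$
By (A.9), each vector $\psi$ of $B$ satisfies
$$\|X\psi-\xi\psi\|\le\rho^{23},\qquad\xi=\alpha\pm\beta,\qquad|\xi|\ge(3-\sqrt3)/4. \tag{A.11}$$

*Step 6: the eigenvalue is isolated.* Let
$$J=\{\lambda\in\mathbb R:\ |(1+\mathrm i\lambda/\eta)^{-1}-\xi|\le\rho^{10}\}.$$
This is an interval, because inversion maps a disc not containing zero to a disc. For $\lambda\in J$ we have $\mathrm i\lambda/\eta=1/\xi-1+O(\rho^{10})$. Put
$$\Sigma=\frac1{\mathrm i\eta}\sum_{j\le l}T_{jl}=\frac{1-\alpha}\alpha,$$
the terms being those of $v$. By (A.4) and (A.10), $|\Sigma|\ge\rho^2/5$.

For a single point, $1/\xi-1=\Sigma$. For a pair, (A.10) gives $1/\xi-1=\mp\beta/\alpha+O(\rho^{99})$ and $\beta^2/\alpha^2=-\Sigma+O(\rho^{99})$. In both cases,
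$$|\lambda/\eta|^{|B|}=|\Sigma|\,(1+O(\rho^8))\qquad\text{for }\lambda\in J .$$

The largest $T_{jl}$ has modulus at least $\rho^3\eta$, so it is visible. Since (E1) fails and $e^{-10t\delta^2}=n^{-10}$, every other $T_{j'l'}$ is at most $n^{-10}$ times as large. Hence $|\Sigma|=|T_{jl}/\eta|(1+O(n^{-8}))$. Since (E3) fails, $J$ contains no eigenvalue of $A^{(v)}$. By Cauchy interlacing, it contains at most one eigenvalue of $A$, counted with multiplicity.

By (A.11), the component of $\psi$ orthogonal to the spectral subspace of $J$ has norm at most $\rho^{13}$. So $J$ contains exactly one eigenvalue, it is simple, and $\psi$ is within $2\rho^{13}\le n^{-2}$ of a unit eigenvector. Thus $B$ is resolved. □

## APPENDIX B

PROOF OF PROPOSITION 2. Fix $\theta>0$ and take $\eta=e^{-t\theta}$. Let $A^L$ be $A$ with the entries between different cubes set to zero, and define $X^L$ and $q_v^L$ from it. Let $N$ count the points within $\sqrt{\theta+1}$ of the boundary of their cube. By (P), $\limsup_nEN/n\le C_\theta/L$.

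The entries of $A-A^L$ with $c_{uv}\le\theta+1$ form a matrix of rank at most $N$. The other entries form a matrix of norm at most $ne^{-t}\eta$. By the resolvent identity, $X-X^L$ is the sum of a matrix of rank at most $N$ and norm at most $2$, and a matrix of norm at most $ne^{-t}=o(1)$. Bounding the diagonal by the trace norm gives
$$\sum_v|q_v-q_v^L|\le2N+o(n).$$

The limiting configuration in (P) is almost surely finite and generic, with $\theta_1^L\ne\theta$. Theorem 1 and convergence in total variation therefore give $E|q_1^L-\mathbf 1\{\theta_1^L>\theta\}|\to0$. Hence
$$\limsup_nE\big|q_1(e^{-t\theta})-\mathbf 1\{\theta_1^L>\theta\}\big|\le C_\theta/L .$$

Apply this to the positive multiples $\theta$ of $\varepsilon/2$ up to $\Theta+\varepsilon$. Outside an event of probability $C_{\Theta,\varepsilon}/L+o(1)$, we have $q_1(e^{-t\theta})\ge3/4$ exactly when $\theta_1^L>\theta$, for each of these values. Since $q_1$ is monotone and $\ell_1\ge-\delta$, it follows that $|\ell_1-\theta_1^L|\le\varepsilon/2+\delta$ there, provided that $\theta_1^L\le\Theta$.

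It remains to bound $P(\theta_1^L>\Theta)$. By (2.3), the points of one cube with $\theta_v^L>\Theta$ are more than $\sqrt\Theta$ apart. For $L\ge\sqrt\Theta$, each cube thus has at most $C_dL^d\Theta^{-d/2}$ of them. Counting the cubes that meet $\{\|y\|\le Mn^{1/d}\}$ gives, for every $M>0$,
$$\limsup_nP(\theta_1^L>\Theta)\le C_dM^d\Theta^{-d/2}+P(\|x_1\|>M).$$
Letting $L$, $\Theta$ and $M$ tend to infinity, in that order, proves both assertions. □

PROOF OF THEOREM 3, PART 2. Write $K=nK_n$. Normalize each passing eigenvector $\phi$ so that $\|\phi\|_\infty=1$ and all entries exceed $-1/n$. Choose a *peak* $a$ with $\phi_a=1$. The eigenvalue $\Lambda=(K\phi)_a$ satisfies
$$1/n\le\Lambda\le\|\phi\|_1 .$$
Fix $M$, and let $N_M$ count the $x_v$ outside $[-M,M]^d$. It suffices to show that $\hat G\le N_M+o_P(n)$. We consider two cases.

Suppose first that $\omega\ge n^{-1/(2d)}$. Cover $[-M,M]^d$ by $O(n^{2/3})$ cells of side $n^{-2/(3d)}$. On each cell, replace the kernel by its Taylor polynomial of degree $18d-1$ in the first variable. The error is $O((n^{-2/(3d)}/\omega)^{18d})=O(n^{-3})$, uniformly in the second variable. So $K$ is within $O(n^{-2})$, in operator norm, of a matrix of rank at most $N_M+O(n^{2/3})$. At most that many eigenvalues of $K$ can reach $1/n$.

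Suppose next that $\omega<n^{-1/(2d)}$. Given $x_v$, the row sum of $K$ at $v$ has mean $O(\sqrt n)$. By Hoeffding's inequality, all row sums are at most $n^{0.6}$ with probability tending to one.

A passing vector has $\langle\phi,\mathbf 1\rangle\ge\|\phi\|_1-2$ and $\|\phi\|_2^2\le\|\phi\|_1$. Bessel's inequality gives $\sum_\phi\langle\phi,\mathbf 1\rangle^2/\|\phi\|_2^2\le n$. So, for large $n$, at most $4n^{0.9}$ passing vectors have $\|\phi\|_1>n^{0.1}$.

Let $\phi,\phi'$ be two of the remaining ones, with peaks $a,b$, and suppose that $K_{ab}\ge n^{-0.2}$. Then $\Lambda\phi_b=(K\phi)_b\ge n^{-0.2}-n^{-0.4}$, so $\phi_b\ge n^{-0.3}/2$. It follows that
$$\langle\phi,\phi'\rangle\ge\phi_b-\frac{\|\phi\|_1+\|\phi'\|_1}n\ge\frac{n^{-0.3}}2-2n^{-0.9}>0,$$
which contradicts orthogonality. The peaks therefore satisfy
$$\|x_a-x_b\|>\omega\sqrt{0.4\log n}=\sqrt{0.4}\,h_nn^{-1/d}.$$
Since $h_n\to\infty$, only $o(n)$ of them fit in $[-M,M]^d$. □
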